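# Unmixing Lorentz PSFs without Separation: One, Two and Three Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of the widths of $p$ groups of Lorentz lines with known locations is considered, with no assumption on the distances between the $L$ lines. The widths are shown to be Lipschitz stable, and to have a strong basin of attraction, uniformly over all supports. The worst-case stability constant is determined. It is of order $L^{-3/2}$ for one modality, $e^{-\Theta(\sqrt L)}$ for two, and $e^{-\Theta(L)}$ for three or more. With three modalities, the least squares landscape is moreover governed by arithmetic. The loss has a ridge wherever the differences of the trial widths are commensurable, and is exponentially small almost everywhere else. As a result, the number of spurious local minima grows without bound with $L$.

## I. Introduction

A spectrum is often a sum of lines at tabulated locations, where the lines of one chemical species share an unknown width. Estimating these widths is an instance of point spread function (PSF) unmixing.

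Michelena, Ferreira Da Costa and Picheral [1] bounded the basin of attraction of non-linear least squares for this problem, with the Lorentz PSF as their running example. They later treated variable projection and noise [2], and general separable models [3]. In all three works, the guarantees for PSF unmixing rest on coherence bounds that require a sufficient minimal separation $\Delta$. The simulations in [3] show the basin collapsing as $\Delta\to0$, and [1], [2] identify fast decay of the PSF as a source of good conditioning.

Some degradation is unavoidable, since the amplitudes of two merging lines cannot be told apart; see [4] for near-colliding sources. Positivity restores exact recovery of spikes under a known PSF [5]. For mixture models, Ho and Nguyen [6] traced slow estimation of scale parameters to differential equations satisfied by the kernel. Bariletto et al. [7] bound the $L^1$ distance between positive Cauchy mixtures with bounded locations from below by the squared difference of their common scale matrices. These results do not say how much information on *several widths* survives when the lines are allowed to collide.

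### A. Contributions and Organization of the Paper

We answer this question for the Lorentz PSF. Theorem 1 gives stability bounds that do not involve $\Delta$ and are sharp in $L$ for every $p$. Theorem 2 gives a basin of attraction that does not involve $\Delta$ either. Theorem 3 describes the landscape for $p=3$.

The proofs view a Lorentz line as a Poisson kernel, so that a modality becomes a horizontal line on which a harmonic function has zeros. Two such lines produce a period, and three produce two periods. A related mechanism, in which Liouville numbers appear, governs the exact three-snapshot problem for the wave equation [8]. The balance that yields the root-exponential rate is familiar from Newman's approximation of $|x|$ [9].

Section II states the results and Section III proves them. Section IV discusses their scope, and Section V concludes.

### B. Problem Formulation

Let $g_y(t)=y/(\pi(y^2+t^2))$, whose Fourier transform is $e^{-y|s|}$. Modality $j\in\{1,\dots,p\}$ has a known finite support $S_j\subset\mathbb R$, and $L=\sum_j|S_j|$. Different supports may intersect. The signal is
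$$x^\star=\sum_{j=1}^p g_{\theta_j^\star}*\mu_j,\qquad 0=\theta_0^\star<\theta_1^\star<\dots<\theta_p^\star ,$$
where $\mu_j$ is an unknown non-negative measure on $S_j$ with mass $m_j>0$. The widths are sought in the box
$$\Omega=\{\theta:\|\theta-\theta^\star\|_\infty\le\rho\},\qquad \rho=\tfrac16\min_j(\theta_j^\star-\theta_{j-1}^\star).$$
All widths lie in $[5\rho,\bar\theta]$, where $\bar\theta=\theta_p^\star+\rho$.

Let $G(\theta)$ be the dictionary with columns $g_{\theta_j}(\cdot-t)$, $t\in S_j$, and let $V_\theta$ be its range over $\mathbb R$. The columns are independent, since their poles are distinct. As in [1], the fitted amplitudes are unconstrained. Eliminating them [10] gives
$$d(\theta)=\min_{\eta\in\mathbb R^L}\|G(\theta)\eta-x^\star\|,\qquad F(\theta)=\tfrac12d(\theta)^2 .$$

The norm is that of $L^2(\mathbb R)$. Up to constants, all results also hold for $N$ equispaced samples of $I=[-T/2,T/2]$, with the norm $\|R\|_N^2=\frac{T}{N-1}\sum_{\text{samples }t}R(t)^2$, provided that
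$$\tfrac{T}{N-1}\le c/L\quad\text{and}\quad \operatorname{dist}(S_j,\mathbb R\setminus I)\ge CL\ \text{ for all } j. \tag{1}$$
Throughout, $c,C>0$ may change from line to line and depend only on $\theta^\star$. In Theorem 3 they may also depend on the masses.

## II. Main Results

### A. Strong Basins of Attraction

A strong basin of attraction is a neighborhood of $\theta^\star$ on which $F$ is strongly convex and smooth. Since $d(\theta^\star)=0$,
$$\big(h^\top\nabla^2F(\theta^\star)h\big)^{1/2}=\lim_{\epsilon\to0^+}\frac{d(\theta^\star+\epsilon h)}{\epsilon}=\operatorname{dist}\Big(\sum_jh_j\,\partial_\theta g_{\theta_j^\star}*\mu_j,\ V_{\theta^\star}\Big). \tag{2}$$
In white Gaussian noise, this Hessian is proportional to the Fisher information on the widths when the amplitudes are unknown. Width errors are measured by $|h|_m=\max_jm_j|h_j|$.

### B. Stability without Separation

**Theorem 1.** *Define*

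| | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| $\sigma_L$ | $(L\theta_1^\star)^{-3/2}/650$ | $e^{-C\sqrt L}$ | $e^{-CL}$ |
| $\bar\sigma_L$ | $C L^{-3/2}$ | $e^{-c\sqrt L}$ | $e^{-cL}$ |

*(a) For every support with $L$ lines and all non-negative amplitudes,*
$$d(\theta)\ge\sigma_L\,|\theta-\theta^\star|_m\qquad\text{for all }\theta\in\Omega .$$

*(b) For all large $L$ and all masses, there are $L$ distinct locations, positive amplitudes and $h\ne0$ such that $h^\top\nabla^2F(\theta^\star)h\le\bar\sigma_L^2|h|_m^2$.*

In particular, suppose $x^\star+\xi$ is observed. Any global least squares minimizer over $\Omega$ satisfies $d(\hat\theta)\le2\|\xi\|$. Hence $|\hat\theta-\theta^\star|_m\le2\|\xi\|/\sigma_L$, however small $\Delta$ is.

**Theorem 2.** *Let $\varepsilon_0=cL^{-6}$ if $p=1$, and $\varepsilon_0=e^{-CL}(m_{\min}/m_{\max})^2$ if $p\ge2$. For every support and all non-negative amplitudes, if $\|\theta-\theta^\star\|_\infty\le\varepsilon_0$ then*
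$$\tfrac12\sigma_L^2m_{\min}^2\|h\|_\infty^2\le h^\top\nabla^2F(\theta)h\le Cm_{\max}^2\|h\|_\infty^2\qquad\text{for all }h .$$

### C. The Landscape of Three Modalities

For $p\ge3$, define
$$\alpha(\theta)=\frac{\theta_2-\theta_1}{\theta_3-\theta_1}\in(0,1).$$
The level sets of $\alpha$ are planes. Call $\theta^0\in\Omega$ *successful* if some continuous path in $\Omega$, along which $F$ never increases, joins $\theta^0$ to $\theta^\star$.

**Theorem 3.** *Let $p=3$. Assume that $\alpha^\star=\alpha(\theta^\star)$ is irrational, that the masses are distinct, and that no mass is the sum of the other two. Let each $S_j$ consist of $n$ points of $[-1,1]$. The following hold uniformly over these points and over the amplitudes with the given masses.*

*(a) Valleys. There is a set $E_n\subset(0,1)$ of measure at most $Ce^{-cn}$ such that $d(\theta)\le Ce^{-cn}$ whenever $\theta\in\Omega$ and $\alpha(\theta)\notin E_n$.*

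*(b) Ridges. For every rational $r$ there is $C_r$ such that $d(\theta)\ge e^{-C_r\sqrt n}$ whenever $\theta\in\Omega$ and $\alpha(\theta)=r$.*

*(c) As $n\to\infty$, the number of non-global local minimizers of $F$ on $\Omega$ tends to infinity. The successful points lie in a set whose volume tends to zero.*

*(d) If $\alpha^\star$ is not a Liouville number, there is $\beta>0$ with the following property. For large $n$, if all lines lie in $[-n^{-\beta},n^{-\beta}]$, then the number in (c) is at least $cn^2$ and the volume is at most $C/n$.*

The hypotheses hold for almost all widths and masses, and the interval $[-1,1]$ can be rescaled. The minimizers in (c) and (d) may lie on $\partial\Omega$. Each one, paired with its optimal amplitudes, is also a local minimizer of the joint loss of [1] on $\Omega\times\mathbb R^L$.

## III. Proofs of the Main Results

We use standard facts on Hardy spaces and maximal functions [11].

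### A. Preliminaries

Let $R$ be a real rational function that vanishes at infinity and has no real pole. List its poles in the upper half-plane, with multiplicity, as $z_k=t_k+iy_k$ for $1\le k\le M$, and assume $\rho\le y_k\le\bar\theta$. Put $B(z)=\prod_k(z-z_k)/(z-\bar z_k)$. Then $RB$ belongs to $H^2$ and has norm $\|R\|$. So, for $y>0$,
$$\|(RB)(\cdot+iy)\|\le\|R\|,\qquad |(RB)(t+iy)|\le\frac{\|R\|}{\sqrt{4\pi y}},\qquad |B(t+iy)|\ge\prod_k\frac{|y-y_k|}{y+y_k}. \tag{3}$$

**Lemma 1.** *(i) The derivatives of $R$ satisfy $\|R^{(k)}\|\le2\,k!\,(4M/\rho)^k\|R\|$.*

*(ii) Suppose $R=\sum_jR_j$, where each $R_j$ is a function of the same kind whose upper poles have heights within $\rho$ of $\theta_j^\star$. Then $\|R_j\|\le e^{CM}\|R\|$.*

*(iii) If $M\le4L$, every $t_k$ is a line location, and (1) holds, then $\frac12\|R\|\le\|R\|_N\le2\|R\|$.*

*Proof.* (i) This is a classical Bernstein-type inequality. For $0<y\le\rho/(4M)$, we have $|B(t+iy)|\ge(1-\frac1{2M})^M\ge\frac12$. By (3) and symmetry, $\|R(\cdot\pm iy)\|\le2\|R\|$. Apply Cauchy's formula on circles of radius $\rho/(4M)$.

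(ii) The line $\operatorname{Im}z=\theta_j^\star-3\rho$ is at distance at least $2\rho$ from all poles. By (3), the $L^2$ norm of $R$ on it is at most $(\bar\theta/\rho)^M\|R\|$. Let $Y_j$ be the sum of the principal parts of $R$ at the poles above this line, and let $Y_{p+1}=0$. On the line, $Y_j$ is the orthogonal projection of $R$ onto the Hardy space of the half-plane below it. Hence $\|Y_j\|\le(\bar\theta/\rho)^M\|R\|$. Finally, $R_j=2\operatorname{Re}(Y_j-Y_{j+1})$ on $\mathbb R$.

(iii) Let $\upsilon=T/(N-1)$, and let $I'\supset I$ be the union of the cells of length $\upsilon$ centered at the samples. By (i),
$$\Big|\|R\|_N^2-\int_{I'}R^2\Big|\le2\upsilon\|R\|\|R'\|\le C\upsilon L\|R\|^2 .$$
The functions $\sqrt{y_k/\pi}\,(t-\bar z_k)^{-1}\prod_{l<k}(t-z_l)/(t-\bar z_l)$ and their conjugates are orthonormal, and $R$ lies in their span. Therefore $R(t)^2\le2\|R\|^2\sum_kg_{y_k}(t-t_k)$. Under (1), this gives $\int_{\mathbb R\setminus I}R^2\le\frac14\|R\|^2$. ∎

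The values of $d$, the quantity (2), and both sides of (11) below are norms, or minima of norms, of functions covered by (iii). This justifies the claim about sampling in Section I-B.

For real $f\in L^2$, set
$$u(t,y)=\frac1{2\pi}\int e^{-y|s|+its}\hat f(s)\,ds,\qquad |\operatorname{Im}t|<\operatorname{Re}y .$$
This function is holomorphic, and $|u|\le(2\pi(\operatorname{Re}y-|\operatorname{Im}t|))^{-1/2}\|f\|$. For real arguments it is harmonic, and $u(t,y)=\langle f,g_y(\cdot-t)\rangle$. Since $\cosh$ is even,
$$u(t,\theta+y)+u(t,\theta-y)=u(t+iy,\theta)+u(t-iy,\theta),\qquad t\in\mathbb R,\ |\operatorname{Re}y|<\theta. \tag{4}$$

### B. Proof of Theorem 1(a)

**Lemma 2.** *Let $|\theta'-\theta|<\theta$. Let $\mu\ge0$ and $\nu$ be real measures on a set $S$ of $L$ points. Then*
$$\|g_{\theta'}*\mu-g_\theta*\nu\|\ge\frac{\mu(\mathbb R)\,|\theta'-\theta|}{510\,(L\theta)^{3/2}} .$$

*Proof.* By scaling, take $\theta=1$. Let $\delta=|\theta'-1|\in(0,1)$ and $A=8L$. Define
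$$H(z)=\prod_{\tau\in S}\frac{(z-\tau)(z-\tau+i\delta)}{(z-\tau+2i)^2},\qquad \psi(z)=\sum_{\tau\in S}\frac{A^2}{A^2+(z-\tau)^2},\qquad w(z)=\psi(z)H(z)\overline{H(\bar z)} .$$

The function $w$ is holomorphic for $|\operatorname{Im}z|<2$. On the lines $\operatorname{Im}z=\pm1$, each factor $\zeta^2(\zeta^2+\delta^2)/(\zeta^2+4)^2$, with $\zeta=z-\tau$, has modulus at most one. Define $f$ by $\hat f=e^{|s|}\hat w$, so that $u(\cdot,1)=w$. Then
$$\|f\|^2\le\|w(\cdot+i)\|^2+\|w(\cdot-i)\|^2\le2(\pi AL)^2\|g_A(\cdot+i)\|^2=\frac{\pi L^2A^3}{A^2-1}\le(5.1)^2L^3 .$$

For $t\in S$, $w$ vanishes at $t$ and at $t\pm i\delta$. Thus $f\perp g_1*\nu$, and (4) gives $u(t,1-\delta)=-u(t,1+\delta)$. It now suffices to show that $u(t,1+\delta)\ge\delta/100$ for every $t\in S$.

Let $r=8\psi(t)\in[8,A]$. On $\mathbb R$ we have $w=\sum_\tau|H_\tau|^2$, where $H_\tau(z)=AH(z)/(z-\tau+iA)$ is bounded and holomorphic in the upper half-plane. Using $g_\delta\ge(\delta/r)g_r$ and then Cauchy–Schwarz,
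$$u(t,1+\delta)=(g_\delta*w)(t)\ge\frac\delta r\sum_\tau|H_\tau(t+ir)|^2\ge\frac\delta r\,\frac{\psi(t)}4\,|H(t+ir)|^2 .$$
Moreover,
$$-\log|H(t+ir)|^2\le2\sum_\tau\log\frac{(t-\tau)^2+(r+2)^2}{(t-\tau)^2+r^2}\le\sum_\tau\frac{8(r+1)}{(t-\tau)^2+r^2}\le\frac{8(r+1)\psi(t)}{r^2}\le\frac98 .$$
Hence $u(t,1+\delta)\ge\delta e^{-9/8}/32>\delta/100$. ∎

Lemma 2 proves the case $p=1$, because $510\,(7/6)^{3/2}<650$. For $p\ge3$, split the residual by modality, apply Lemma 1(ii) with $M\le2L$, and apply Lemma 2 to each part. The case $p=2$ needs a finer estimate, which will also produce the ridges.

**Lemma 3.** *Let $R=\sum_{k=1}^Ma_kg_{y_k}(\cdot-t_k)$, where the $a_k$ are real and the $y_k\in[\rho,\bar\theta]$ take at most six values. Let $J$ be an interval of length $\ell\ge2\bar\theta$. There is an interval $(\tau,\tau')\supset J$ such that, for all $\lambda>0$ and $b\in\mathbb R$,*
$$\Big|\sum_{\tau<t_k<\tau'}a_ke^{\lambda(t_k-\tau)}\sin\lambda(y_k-b)\Big|\le C\sqrt\ell\;e^{3\lambda\ell+CM/\ell}\,\|R\| .$$

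*Proof.* Let $\mathcal M$ be the Hardy–Littlewood maximal function of $\sum_k\delta_{t_k}$. Then $\sum_kg_s(t-t_k)\le\mathcal M(t)$ for all $s>0$, and the set $\{\mathcal M>4M/\ell\}$ has measure at most $3\ell/4$. So there are points $\tau,\tau'$ on either side of $J$, within $\ell$ of it, where $\mathcal M\le4M/\ell$.

Form $B$ from all the points $t_k+iy_k$. Then
$$-\log|B(t+iy)|=\pi\sum_k\int_{|y-y_k|}^{y+y_k}g_s(t-t_k)\,ds ,$$
and each interval of integration has length at most $2\bar\theta$. Grouping the poles by height bounds this expression by $12\pi\bar\theta\,\mathcal M(t)$. For $y=\ell$ it is also at most $4\bar\theta M/\ell$, since then $s\ge\ell/2$.

Thus $|B|\ge e^{-CM/\ell}$ on the boundary $\Gamma$ of $[\tau,\tau']\times[0,\ell]$. By (3), and Cauchy–Schwarz on the bottom side,
$$\int_\Gamma|R|\,|dz|\le C\sqrt\ell\,e^{CM/\ell}\|R\| .$$
The residue of $g_y(z-t)$ at $t+iy$ is $1/(2\pi i)$. So the sum in the statement is the imaginary part of $\int_\Gamma R(z)e^{\lambda(z-\tau-ib)}dz$. The exponential has modulus at most $e^{3\lambda\ell}$ on $\Gamma$. ∎

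Now let $p=2$, $\theta\in\Omega$, $\gamma=\theta_2-\theta_1\ge4\rho$ and $\delta_j=\theta_j^\star-\theta_j$. Choose $\lambda=2\pi/\gamma$ if $\delta_1\delta_2\ge0$, and $\lambda=\pi/\gamma$ otherwise. Apply Lemma 3 to $R=x^\star-G(\theta)\eta$, with $b=\theta_1$ and $\ell=2\bar\theta\sqrt L$.

The fitted lines contribute nothing, because $\sin\lambda(\theta_j-\theta_1)=0$. Since $|\lambda\delta_j|\le\pi/2$, the two numbers $\sin\lambda(\theta_j^\star-\theta_1)$ do not have opposite signs, and their moduli are at least $2|\delta_j|/\gamma$. So no cancellation occurs among the true lines.

For each $j$, take $J$ to contain a line of modality $j$ with amplitude at least $m_j/L$. This gives $m_j|\delta_j|\le e^{C\sqrt L}\|R\|$. ∎

### C. Proof of Theorem 1(b)

Call $f$ *admissible at $\theta$* if it is real, $\|f\|=1$ and $f\perp V_\theta$. Orthogonality means that $u(\cdot,\theta_j)$ vanishes on $S_j$ for every $j$. By duality, (2) is the supremum of
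$$\Big|\sum_jh_j\int\partial_yu(t,\theta_j^\star)\,d\mu_j(t)\Big| \tag{5}$$
over all $f$ admissible at $\theta^\star$.

Adding lines of zero amplitude can only decrease (2). Also, (2) is continuous in the locations and the amplitudes. So we may use fewer than $L$ lines, zero amplitudes, and locations shared between modalities, and then perturb.

For admissible $f$ and $0<b<\theta_j$, write
$$u(z,\theta_j)=B_j(z)\tilde w(z),\qquad B_j(z)=\prod_{\tau\in S_j}\tanh\frac{\pi(z-\tau)}{4b},\qquad|\operatorname{Im}z|\le b. \tag{6}$$
Each factor of $B_j$ has modulus less than one inside this strip. Its modulus equals one on the edges and tends to one at infinity. The maximum principle, in its $L^\infty$ and $L^2$ forms, gives
$$|\tilde w|\le(2\pi(\theta_j-b))^{-1/2},\qquad\|\tilde w\|\le1 .$$

**One modality.** Scale so that $\theta_1^\star=1$, and take $b=1/2$. Let $S_1$ be a disjoint union of sets $X_0,\dots,X_K$ such that $0\in X_0$, $|X_k|\le C2^k$, and every point of $[-2^k,2^k]$ is within $1/16$ of $X_k$. Shifted lattices achieve this with $2^K\ge cL$ and at most $L$ points in total. Take $\mu_1=m_1\delta_0$ and $h=1/m_1$.

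A factor in (6) has modulus at most $\tan(\pi/16)<1/4$ when $|z-\tau|\le1/8$. Consequently,
$$|B_1(z)|\le4^{-K}\ \text{ for }|z|\le\tfrac1{16},\qquad |B_1(t)|\le\min(1,\,64\,t^24^{-K})\ \text{ for real }|t|\ge\tfrac1{16}.$$
Let $w=u(\cdot,1)$. Since $w(0)=0$, Schwarz's lemma gives $|w(t)+w(-t)|\le Ct^24^{-K}$ for $|t|\le1/16$. By Cauchy–Schwarz on the remaining range,
$$|\partial_yu(0,1)|=\frac1\pi\Big|\int_0^\infty\frac{w(t)+w(-t)}{t^2}\,dt\Big|\le C4^{-K}+C\big\|\min(t^{-2},4^{-K})\big\|\le C2^{-3K/2}.$$
This is at most $CL^{-3/2}$.

**Two modalities.** Take $S_1=S_2=\{k/K:|k|\le K^2\}$, with $K$ as large as $L$ allows, so that $K\ge c\sqrt L$. Take $\mu_j=m_j\delta_0$ and $h=(1/m_1,0)$.

Every $t\in[-K,K]$ has at least $K$ nodes within distance one. By (6), $|u(t,\theta_j^\star)|\le Ce^{-cK}$ for such $t$ and $j=1,2$. Let $\gamma=\theta_2^\star-\theta_1^\star$. On the boundary of the rectangle $[-K,K]\times[\theta_1^\star,\theta_2^\star]$, $|u|$ is dominated by the harmonic function
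$$Ce^{-cK}+C\,\frac{\cosh(t/\gamma)}{\cosh(K/\gamma)}\cos\frac{y-\theta_1^\star}\gamma .$$
Hence $|u(0,y)|\le\epsilon:=Ce^{-cK}$ for $y\in[\theta_1^\star,\theta_2^\star]$. Since $|\partial_y^2u|\le C$ there, Taylor's formula with step $\sqrt\epsilon$ gives $|\partial_yu(0,\theta_1^\star)|\le C\sqrt\epsilon$. This is at most $e^{-c\sqrt L}$ for large $L$.

**Three or more modalities.** We use the following lemma.

**Lemma 4.** *Let $\theta\in\Omega$ and $P=2(\theta_3-\theta_1)$. Suppose each of $S_1,S_2,S_3$ has at least $n$ points in $[-1,1]$. Let $f$ be admissible at $\theta$, let $t\in[-1,1]$, and put $U(y)=u(t,y)$. There is $c_0>0$, depending only on $\theta^\star$, such that $|U(\theta_1)|\le Ce^{-c_0n}$ and*
$$|U^{(k)}(y')-U^{(k)}(y)|\le C\Big((|l|+1)e^{-c_0n}+\operatorname{dist}\Big(\frac{y'-y}{P}-l\alpha(\theta),\mathbb Z\Big)\Big)$$
*for $k\in\{0,1\}$, $l\in\mathbb Z$ and $y,y'\in[\theta_1-\rho,\theta_3+\rho]$.*

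*Proof.* Use (6) with $b=\theta_j-\rho$, together with (4). For $j\le3$, this gives
$$|U(\theta_j+y)+U(\theta_j-y)|\le Ce^{-cn}\quad\text{if }|\operatorname{Re}y|\le\theta_j-2\rho,\ |\operatorname{Im}y|\le\rho. \tag{7}$$
The first claim is the case $y=0$. For $j=2,3$, consider
$$\begin{aligned}D_j(y)&=U(y+2\theta_j-2\theta_1)-U(y)\\&=\big[U(y+2\theta_j-2\theta_1)+U(2\theta_1-y)\big]-\big[U(2\theta_1-y)+U(y)\big].\end{aligned}$$
On the disc $|y-\theta_1|\le\rho$, both brackets are covered by (7), because $\theta_1\ge5\rho$. Also, $D_j$ is holomorphic and bounded by $C$ on $\operatorname{Re}y>\rho$. The two-constants theorem and Cauchy's estimate give $|D_j|+|D_j'|\le\epsilon:=Ce^{-c_0n}$ on $[\theta_1-\rho,\theta_1+P]$.

Let $v(x)=U^{(k)}(\theta_1+Px)$ and $\alpha=\alpha(\theta)$. The function $v$ is $C$-Lipschitz. For $x\in[-\rho/P,1]$, both $v(x+\alpha)$ and $v(x+1)$ are within $\epsilon$ of $v(x)$. Let $\tilde v$ be the 1-periodic function equal to $v$ on $[0,1)$. Then $|\tilde v-v|\le\epsilon$ on $[-\rho/P,1)$, and for all real $x,x'$,
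$$|\tilde v(x+\alpha)-\tilde v(x)|\le2\epsilon,\qquad|\tilde v(x')-\tilde v(x)|\le C\operatorname{dist}(x'-x,\mathbb Z)+\epsilon .$$
Apply the first inequality $|l|$ times and the second once. ∎

Place at least $n=\lfloor L/p\rfloor$ lines of each modality in $[0,e^{-n}]$, and none elsewhere. Let $Q=\lceil e^{c_0n/2}\rceil$ and $\alpha=\alpha(\theta^\star)$. By Dirichlet's theorem, there are coprime integers $k,q$ with
$$1\le q\le Q,\qquad|q\alpha-k|\le1/Q. \tag{8}$$
In the coordinate $(y-\theta_1^\star)/P$, the first three widths are $0$, $\alpha/2$ and $1/2$. Choose a pair $(i,j)$ and an integer $l$ according to parity:

- If $q$ is odd and $k$ is even, take $(1,2)$ and $l=(1-q)/2$.
- If $q$ is even and $k$ is odd, take $(1,3)$ and $l=q/2$.
- If both are odd, take $(2,3)$ and $l=(q-1)/2$.

In each case, $(\theta_j^\star-\theta_i^\star)/P-l\alpha$ is within $1/(2Q)$ of an integer. Lemma 4 gives
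$$|\partial_yu(0,\theta_i^\star)-\partial_yu(0,\theta_j^\star)|\le Ce^{-c_0n/2}.$$
Take $h_i=1/m_i$ and $h_j=-1/m_j$, with all other entries zero. Since $|\partial_t\partial_yu|\le C$, the quantity (5) is at most $Ce^{-c_0n/2}+Ce^{-n}$. ∎

### D. Proof of Theorem 3

**(a)** Keep $Q$ as above. Let $E_n$ be the set of $\alpha\in(0,1)$ that satisfy (8) for some $q\le\sqrt Q$. Its measure is at most $4/\sqrt Q$.

If $\alpha(\theta)\notin E_n$, then (8) holds for $\alpha(\theta)$ with coprime $k,q$ and $q>\sqrt Q$. Modulo one, every real number is then within $2/q$ of some $l\alpha(\theta)$ with $0\le l<q$. Lemma 4 gives
$$|u(t,\theta_j^\star)|\le C(Qe^{-c_0n}+Q^{-1/2})\qquad\text{for }|t|\le1$$
and every $f$ admissible at $\theta$. The claim follows, since $d(\theta)=\sup_f\sum_j\int u(t,\theta_j^\star)\,d\mu_j(t)$.

**(b)** Let $\alpha(\theta)=r$ have denominator $q$, and put $\gamma=(\theta_3-\theta_1)/q$. Then $\theta_j-\theta_1\in\gamma\mathbb Z$ for all $j$. Define
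$$\phi_j=\frac{\pi(\theta_j^\star-\theta_1)}\gamma,\qquad Z_k=\sum_j\sin(k\phi_j)\int e^{k\pi t/\gamma}d\mu_j(t).$$
Apply Lemma 3 to the optimal residual, with $\lambda=k\pi/\gamma$, $b=\theta_1$ and $J=[-\ell/2,\ell/2]$. The fitted lines again drop out, so
$$|Z_k|\le C\sqrt\ell\,e^{Ckq\ell+Cn/\ell}\,d(\theta)\qquad\text{for }k\ge1,\ \ell\ge2\max(1,\bar\theta). \tag{9}$$

We claim that the $Z_k$ cannot all vanish, for any non-negative measures $\mu_j$ on $[-1,1]$ with masses $m_j$. Let $\Lambda$ be the sum over $j$ of the image of $\mu_j$ under $t\mapsto e^{\pi t/\gamma+i\phi_j}$, minus its image under $t\mapsto e^{\pi t/\gamma-i\phi_j}$. Then $\int\zeta^kd\Lambda(\zeta)=2iZ_k$ for $k\ge0$, with $Z_0=0$.

The measure $\Lambda$ is carried by finitely many disjoint radial segments. Their union has empty interior and connected complement, so polynomials are dense in the continuous functions on it (Lavrentiev's theorem). Hence, if all $Z_k$ vanish, then $\Lambda=0$.

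Suppose $\sin\phi_i\neq0$ for some $i$. The mass of $\Lambda$ on the ray of angle $\phi_i$ is $\sum_j\epsilon_jm_j$, with $\epsilon_j\in\{-1,0,1\}$ and $\epsilon_i=1$. This is non-zero by the hypothesis on the masses. So $\Lambda=0$ forces $\sin\phi_j=0$ for all $j$. Then $\alpha^\star$ would be rational, a contradiction.

The tuples $(\theta,\mu_1,\mu_2,\mu_3)$ with $\theta\in\Omega$ and $\alpha(\theta)=r$ form a compact set, for weak convergence of the measures. Each $Z_k$ is continuous on this set. Hence there are $K_r$ and $c_r>0$ such that $\max_{k\le K_r}|Z_k|\ge c_r$ throughout it. Take $\ell=2\max(1,\bar\theta)\sqrt n$ in (9).

**(c)** Fix rationals $r<r'$ in the interior of the interval $\alpha(\Omega)$, and consider the wedge $\{\theta\in\Omega:r\le\alpha(\theta)\le r'\}$. For large $n$, the measure of $E_n$ is less than $r'-r$. By (a) and (b), the wedge then contains a point where $F$ is smaller than anywhere on its two bounding planes.

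A minimizer of $F$ on the wedge therefore lies on neither plane, and is a local minimizer on $\Omega$. There are arbitrarily many disjoint wedges, and $\theta^\star$ is the only global minimizer by Theorem 1(a). This proves the first claim.

Now take $r<\alpha^\star<r'$. For large $n$, a point outside the wedge with $\alpha(\theta^0)\notin E_n$ lies below both ridges, so it is not successful. Since $\partial\alpha/\partial\theta_2\ge c$, the successful points lie in a set of volume at most $C(r'-r+e^{-cn})$. Let $n\to\infty$, and then let $r'-r\to0$.

**(d)** We make (b) quantitative for $q\le n$. Let $Z_k^0=\sum_jm_j\sin k\phi_j$ and $\varsigma=\max_j|\sin\phi_j|$.

Suppose $Z_1^0=Z_2^0=Z_3^0=0$. Then $\sum_jm_j\sin\phi_j\,\chi(\cos\phi_j)=0$ for every polynomial $\chi$ of degree at most two. Choose $\chi$ to isolate the value $\cos\phi_i$. This gives $\sin\phi_i\sum_j\epsilon_jm_j=0$, with $\epsilon_j$ as in (b), so $\varsigma=0$.

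Łojasiewicz's inequality [12, Cor. 2.6.7] states that if $f_1,f_2$ are continuous semi-algebraic functions on a compact semi-algebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_1|\ge c|f_2|^a$ for some $a>0$. In the variables $(\cos\phi_j,\sin\phi_j)$, it yields $\max_{k\le3}|Z_k^0|\ge c\,\varsigma^a$.

Next, $X=(\phi_3-\phi_1)/\pi$ lies in $[6q/7,6q/5]$, and $\alpha^\star X=(\phi_2-\phi_1)/\pi$. Both $X$ and $\alpha^\star X$ are within $\varsigma$ of integers. So $|k\alpha^\star-k'|\le2\varsigma$ for some integers $k,k'$ with $1\le k\le2q$. Since $\alpha^\star$ is not Liouville, $\varsigma\ge cq^{-a'}$ for some $a'>0$.

Take $\beta=aa'+2$. For $k\le3$ we have $|Z_k-Z_k^0|\le Cqn^{-\beta}$. Hence $\max_{k\le3}|Z_k|\ge cn^{-aa'}$ for large $n$. With $\ell=2\max(1,\bar\theta)\sqrt{n/q}$, (9) gives
$$d(\theta)\ge n^{-C}e^{-C\sqrt{qn}}. \tag{10}$$

For a small constant $c_1>0$ and large $n$, the bound (10) exceeds the valley level in (a) for all $q\le q_0=\lfloor c_1n\rfloor$. The interior of $\alpha(\Omega)$ contains at least $cq_0^2$ fractions with denominator at most $q_0$. Consecutive ones differ by at least $q_0^{-2}$ and at most $q_0^{-1}$. Apply the argument of (c) to consecutive fractions. ∎

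### E. Proof of Theorem 2

Both $\partial_\theta^k$ and $\partial_t^k$ act on $g_\theta*\nu$ by Fourier multipliers of modulus $|s|^k$. Let $\kappa=CL$ if $p=1$, and $\kappa=e^{CL}$ otherwise. Lemma 1(i)–(ii) gives, for $\theta\in\Omega$, $\|h\|_\infty\le1$ and $k\le3$,
$$\|\partial_h^kG(\theta)\eta\|\le\kappa^k\|G(\theta)\eta\|\qquad\text{for all }\eta. \tag{11}$$

Put $\mathbf A(\epsilon)=G(\theta+\epsilon h)\,(G(\theta)^*G(\theta))^{-1/2}$. Then $\mathbf A(0)$ is an isometry, and $\|\mathbf A^{(k)}(0)\|\le\kappa^k$. The orthogonal projector onto $V_{\theta+\epsilon h}$ is $\mathbf A(\mathbf A^*\mathbf A)^{-1}\mathbf A^*$. By the Leibniz rule, its third derivative at $\epsilon=0$ has norm at most $C\kappa^3$.

Since $\|x^\star\|\le Cm_{\max}$, it follows that $|\partial_h^3F|\le C\kappa^3m_{\max}^2$ on $\Omega$. By polarization, for every $h$,
$$\big|h^\top(\nabla^2F(\theta)-\nabla^2F(\theta^\star))h\big|\le C\kappa^3m_{\max}^2\|\theta-\theta^\star\|_\infty\|h\|_\infty^2 .$$
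By (2) and Theorem 1(a), $h^\top\nabla^2F(\theta^\star)h$ lies between $\sigma_L^2m_{\min}^2\|h\|_\infty^2$ and $Cm_{\max}^2\|h\|_\infty^2$. The theorem follows with any radius up to $c\,\sigma_L^2\kappa^{-3}(m_{\min}/m_{\max})^2$. ∎

## IV. Scope of the Results

### A. Comparison with the Gaussian PSF

Theorem 1(a) fails for the Gaussian of standard deviation $\theta$, already with $p=1$ and $L=3$. That kernel satisfies $\partial_\theta g=\theta\,\partial_t^2g$, which is the obstruction studied in [6]. On the support $\{-\Delta,0,\Delta\}$, second differences converge to $\partial_t^2g$, so (2) tends to zero with $\Delta$. For colliding lines, the slowly decaying Lorentz PSF is thus better conditioned than the Gaussian. This reverses the ordering suggested by coherence bounds.

### B. Limitations

Theorems 1 and 2 concern the widths only. The joint Hessian of [1] does degenerate when two lines of one modality merge, because $G(\theta)$ loses rank.

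The supports that attain the rates for $p=1,2$ carry very unequal amplitudes. For $p\ge3$, any amplitudes on a tight cluster attain the rate. The sampled statements require the wings of the lines to be observed, as specified in (1).

Theorem 1(a) holds a fortiori if the fitted amplitudes are constrained to be non-negative, but Theorem 3 concerns the unconstrained program. Its ridges are low in absolute terms, and it describes the noiseless landscape.

## V. Conclusion

The widths of Lorentz lines can be unmixed stably at any separation. The worst-case cost depends on the number of lines, and is polynomial, root-exponential or exponential for one, two or more modalities. With three modalities, rational relations between the trial widths cut the landscape into an unbounded number of basins. The radii in Theorem 2 are not claimed to be optimal. Their exact order, the constants in the exponents of Theorem 1, and the case of Voigt profiles remain open.
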